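\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\IS}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\gI}{g_{\mathrm{IT}}}
\newcommand{\gM}{g_{\mathrm{ML}}}
\newcommand{\gZ}{g_{\mathrm{ZZ}}}
\newcommand{\gC}{g_{\mathrm{CR}}}
\newcommand{\gH}{g_{\mathrm{HY}}}

\title{One of Four Strategies Is Optimal in a Simple Foraging Model,\\ but a Drifting Source Can Require Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwala, Chiel and Thomas compared three strategies for a creature that follows a randomly walking food source around a ring while sensing only its distance. They asked whether a globally optimal strategy exists. We answer this question for their noise-free model, on rings of at least 12 sites, for every food profile that does not increase with distance. We also show where their reduction to finitely many states must stop. We find that
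\begin{enumerate}
\item For an unbiased nearest-neighbor source of any mobility, one of four explicit strategies is optimal among all strategies. Each of the four is needed, and two are new.
\item For such a source, the worst-case loss from information maximization can be given exactly. In the mobility range originally studied, information maximization secures more than $5/8$ of the optimal food, and this constant is sharp.
\item For a drifting source, an optimal creature casts left and right according to a balanced word. We prove this for slow sources with a strictly peaked food profile, and for a terraced profile whenever the source moves with probability below $2/3$. Every frequency of leftward casts in $(0,1/2]$ occurs for some drift.
\item In those two settings, some finite-memory strategy is optimal if and only if the frequency is rational. At the frequency $(3-\sqrt5)/2$, the best strategies with $M$ memory states fall short by $e^{-\Theta(M)}$.
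\end{enumerate}
Optimal foraging in the original model thus has a small finite description, which can be lost when the symmetry of the source's motion is broken.
\end{abstract}

\section{Introduction}

\subsection{Information and utility in search}

A searching animal uses each move both to collect a reward and to learn where the next reward lies. Infotaxis, introduced by Vergassola, Villermaux and Shraiman \cite{VVS}, attends only to the second purpose and nevertheless finds odor sources efficiently. Agarwala, Chiel and Thomas \cite{ACT} built a ring world to test whether such successes reflect a general law. In their model, the proposal they call the \emph{strong hypothesis} takes the following form.

\begin{hyp}\label{hyp}
Every strategy that maximizes long-run food intake also maximizes long-run information about the location of the source.
\end{hyp}

They evaluated an Infomax, a Max-Likelihood and a Hybrid strategy, and found that each beats the other two at some mobility of the source. This refutes the hypothesis as a general law. It does not say how much food is attainable, how much Infomax can lose, or whether the winner of the comparison is ever optimal. Their paper closes by asking for a globally optimal strategy (\cite{ACT}, Section 3.5).

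In related models the gap between infotaxis and optimal search has since been measured numerically, by Loisy and Eloy \cite{LE} for a fixed source and by Carbone \textit{et al.}~\cite{Carbone} for a moving one. We know of no earlier exact solution of the ring model.

\subsection{Finite descriptions of optimal behavior}

The method of \cite{ACT} is an exact coarse graining. Under each of the three strategies, the creature's beliefs fall into finitely many symmetric classes, or information states. A general strategy produces asymmetric beliefs, of which there are infinitely many, so an optimality proof has to go outside that coarse graining.

We show that for an unbiased source the optimum nevertheless has a finite description (Theorem~\ref{thm:four}). We then give the source a drift and construct cases in which no finite-state creature is optimal, even if it randomizes (Theorems~\ref{thm:drift} and~\ref{thm:memory}).

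For general partially observed decision processes the limitations of finite memory are well studied \cite{Sondik,CC,KES}. The closest precedent for the mechanism found here is the work of Dance and Silander \cite{DS} on costly observations of a time series. There too, a threshold rule switches between two M\"obius maps and generates balanced words. Section~\ref{sec:related} says what we take from this and other work.

\subsection{The Distance-Certain Model}

Appendix~\ref{app:notation} lists the notation. The world is the ring $\Z_N$, with $N\ge12$ throughout, and $|i|$ is the ring distance from $i$ to $0$. The source position $S_t$ starts uniformly at random and has independent increments with law $P$, where
\[
P(-1)=p,\qquad P(0)=s,\qquad P(1)=q,\qquad 0<p\le q,\qquad m=p+q=1-s .
\]
The \emph{unbiased} case $p=q=x$, with $0<x\le1/2$, is Model II of \cite{ACT}. That paper concentrates on $1/4<x<1/3$.

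At time $t$ the creature is at $C_t$, with $C_0=0$. It reads the distance $D_t=|S_t-C_t|$ and receives food $\lambda_{D_t}$. The \emph{profile} is always assumed to satisfy $\lambda_0\ge\lambda_1\ge\cdots\ge0$. A \emph{strategy} chooses $C_{t+1}$ anywhere on the ring, using the history through time $t$ and private randomness. Its \emph{yield} is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\lambda_{D_t}.
\]
Let $g^*$ be the supremum of all yields. A strategy is \emph{optimal} if these averages converge to $g^*$.

Let $F_t$ be the conditional law of $S_t$ given the history through time $t$. It is supported on the sites $C_t\pm D_t$. By concavity, the entropy $H(F_t*P)$ of the source's next location is at least $H(P)$. A strategy is \emph{information optimal} if the time averages of $\E H(F_t*P)$ converge to $H(P)$.

We call $X_t=C_{t+1}-S_t$ the creature's \emph{aim}. Then $\E\lambda_{D_{t+1}}=\E u_{X_t}$, where
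\begin{equation}
u_c=p\lambda_{|c+1|}+s\lambda_{|c|}+q\lambda_{|c-1|}.
\end{equation}
We have $u_1\ge\cdots\ge u_5$, and $u_{-c}\le u_c$ for $1\le c\le5$. For $|c|\ge6$ we have $u_c\le\lambda_5\le u_4$. Hence
\begin{equation}\label{eq:mono}
u_c\le u_k\qquad\text{whenever }1\le k\le4\text{ and }|c|\ge k .
\end{equation}

\subsection{Strategies}\label{sec:strategies}

Each strategy below begins by standing still until it first reads $0$. This wait has finite mean and does not affect long-run averages.

For an unbiased source and $k=0,1,2$, let $\IS^k$ be the information state in which $F_t$ is uniform on $\{e-k,e+k\}$ for some site $e$. The first three strategies are the movement algorithms of \cite{ACT}, which we use for all $0<x\le1/2$. The last two are new.

\begin{itemize}
\item \emph{Infomax} moves to $e+1$ in state $\IS^0$.
\item \emph{Max-Likelihood} moves to $e$ in states $\IS^0$ and $\IS^1$, and to $e+2$ in state $\IS^2$.
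\item \emph{Hybrid} moves to $e$ in state $\IS^0$, and to $e+2$ in state $\IS^1$.
\item \emph{Creep} moves to $e$ in states $\IS^0$ and $\IS^1$, and to $e+1$ in state $\IS^2$.
\item \emph{Zigzag} stays put on reading $0$. On reading $D>0$ it jumps $D$ sites, and successive jumps alternate in direction.
\end{itemize}

After the initial wait, Zigzag needs only one bit of memory. Its beliefs, however, take infinitely many forms. During a run of readings equal to $1$, the weights of the two possible sites are in the ratio of consecutive Fibonacci numbers. Unequal weights belong to the residual class $\IS^I$ of \cite{ACT}, which the three original strategies never visit.

\section{Results}

\subsection{The Optimal Yield for an Unbiased Source}

\begin{thm}\label{thm:four}
Let $p=q=x\in(0,1/2]$. The yields of Infomax, Zigzag, Max-Likelihood and Creep are, respectively,
\begin{align*}
\gI&=u_1, & \gZ&=\frac{u_0+xu_2}{1+x},\\
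\gM&=\frac{2u_0+2u_1+xu_4}{4+x}, & \gC&=\frac{2(1-x)u_0+(2-x)u_1+xu_3}{4-2x}.
\end{align*}
For every nonincreasing profile,
\[
g^*=\max\{\gI,\gZ,\gM,\gC\},
\]
and any of the four strategies that attains the maximum is optimal.
\end{thm}

The proof, in Appendix~\ref{app:unbiased}, assigns each ambiguous belief a cost proportional to the weight of its \emph{less} likely site. Two constants of proportionality are enough to control every asymmetric belief.

\subsection{Strategies Compared}

Suppose first that food is gained only by colocation, so that $\lambda=(1,0,0,\dots)$. Whenever $u_3=u_4$ we have
\begin{equation}\label{eq:creep}
(4-2x)\gC=(1-x)(4+x)\gM+x\gI+x^2u_3\le(4-2x)\max\{\gM,\gI\}.
\end{equation}
Theorem~\ref{thm:four} therefore gives
\begin{equation}\label{eq:delta}
g^*=\begin{cases}
(1-2x)/(1+x) & 0<x\le 2/7 \quad\text{(Zigzag)},\\
(2-2x)/(4+x) & 2/7\le x\le\sqrt{11}-3\quad\text{(Max-Likelihood)},\\
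x & \sqrt{11}-3\le x\le1/2\quad\text{(Infomax)}.
\end{cases}
\end{equation}
Creep is needed as well. For $\lambda=(2,1,1,1,1,0,\dots)$ and $x=0.3$, the yields $\gI,\gZ,\gM,\gC$ are $1.300$, $1.308$, $1.305$ and $1.315$, to three decimals.

The Hybrid has yield $\gH=(u_0+xu_1+xu_3)/(1+2x)$, so
\[
(1+2x)\gH=(1+x)\gZ+x\gI-x(u_2-u_3).
\]
Although it wins the comparison in \cite{ACT} at low mobility, the Hybrid is thus \emph{never optimal for a strictly decreasing profile}. Table~\ref{tab:yields} compares all five strategies on a diffusive profile.

\begin{table}[htbp]
\centering
\begin{tabular}{c|ccc|cc}
$x$ & Infomax & Max-Likelihood & Hybrid & Zigzag & Creep\\ \hline
$1/4$ & 1.700 & 1.840 & 1.822 & \textbf{1.930} & 1.820\\
$3/10$ & 1.726 & 1.779 & 1.709 & \textbf{1.803} & 1.756\\
$1/3$ & \textbf{1.744} & 1.739 & 1.643 & 1.725 & 1.716
\end{tabular}
\caption{Yields for the profile in Figure 1.3 of \cite{ACT}, which begins $2.7737$, $1.5693$, $0.8880$, $0.5028$, $0.2851$, $0.1624$. Bold entries are optimal among all strategies.}
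\label{tab:yields}
\end{table}

We can now say exactly when the strong hypothesis holds, and how badly Infomax can do.

\begin{cor}\label{cor:hyp}
For an unbiased source and a strictly decreasing profile, Hypothesis~\ref{hyp} holds if and only if $\gI>\max\{\gZ,\gM,\gC\}$.
\end{cor}

\begin{cor}\label{cor:price}
For an unbiased source, the largest value of $g^*/\gI$ over all nonzero, nonnegative, nonincreasing profiles is
\[
\max\left\{\frac{1-2x}{x(1+x)},\ \frac{1+x^2}{1-x^2}\right\}.
\]
In particular $\gI>\frac58g^*$ for $1/4<x<1/3$, and no larger constant is valid throughout this range.
\end{cor}

Corollary~\ref{cor:price} is the limit to which the counterexample of \cite{ACT} can be strengthened, in terms of food, by any choice of strategy and profile.

\subsection{A Drifting Source}\label{sec:drift}

When $p<q$ the two directions are no longer equivalent, and we replace alternation by an arbitrary infinite word $\epsilon_0\epsilon_1\cdots$ over $\{+,-\}$. The \emph{Casting} strategy for this word keeps a counter $n$, which is $0$ when the initial wait ends.
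\begin{itemize}
\item On reading $1$, it steps one site in direction $\epsilon_n$ and increases $n$ by one.
\item On reading $0$, it stays put and resets $n$ to $0$.
\item On reading $D\ge2$, it moves $D$ sites against its last step and resets $n$ to $0$.
\end{itemize}
When $n=0$ its aim is $0$, and the next reading is $0$ or $1$. After a step in direction $\epsilon$, its aim is $0$ or $2\epsilon$. A reading $D\ge2$ then shows that the aim was $2\epsilon$. So every reading other than $1$ reveals the source's position, and the creature moves there.

After a reading of $1$, let $a$ and $b$ be the weights of the sites $C_t-1$ and $C_t+1$. Up to normalization they start at $(p,q)$. A step followed by another reading of $1$ changes them by
\begin{equation}\label{eq:update}
(a,b)\overset{+}{\longmapsto}(qa+pb,\ qb),\qquad (a,b)\overset{-}{\longmapsto}(pa,\ qa+pb).
\end{equation}
The rescaled odds $y=qa/(pb)$ therefore start at $1$ and change by $y\mapsto y+1$ or $y\mapsto y/(1+y)$. For $\theta>0$, consider the \emph{threshold rule}
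\begin{equation}\label{eq:rule}
(\epsilon_n,y_{n+1})=\begin{cases}(+,\ y_n+1)&\text{if }y_n\le\theta,\\ (-,\ y_n/(1+y_n))&\text{if }y_n\ge\theta,\end{cases}
\end{equation}
where either choice is allowed at equality. Any word it produces is \emph{balanced}: two factors of equal length differ by at most one in their numbers of minus signs. The frequency of minus signs exists and depends only on $\theta$ (Lemma~\ref{lem:words}).

We treat two settings.
\begin{description}
\item[(S)] \emph{Slow source.} The profile has $\lambda_0>\lambda_1$, and $m\le\dfrac{\lambda_0-\lambda_1}{4(\lambda_0-\lambda_3)}$.
\item[(T)] \emph{Terraced profile.} Here $m<2/3$ and $\lambda=(K+1,K+1,K,K,0,0,\dots)$, with $K\ge2/p$.
\end{description}
Setting (S) allows $m\le1/4$ for the colocation profile, and $m\le0.13$ for the profile of Table~\ref{tab:yields}. Setting (T) covers every total mobility $m=2x$ with $1/4<x<1/3$.

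\begin{thm}\label{thm:drift}
Assume (S) or (T).
\begin{enumerate}
\item There is a $\theta>0$ such that Casting with any word produced by \eqref{eq:rule} from $y_0=1$ is optimal among all strategies. Let $\omega$ be the frequency of minus signs in such a word. In setting (T), $\theta$ and $\omega$ do not depend on $K$.
\item Fix $m$, and in setting (S) fix the profile. Then $\omega$ is a continuous function of $q\in[m/2,m)$. It equals $1/2$ at $q=m/2$ and tends to $0$ as $q\to m$. Hence it takes every value in $(0,1/2]$.
\item In setting (S) this function is a devil's staircase. It is nonincreasing, and outside a set of Hausdorff dimension zero it is rational and locally constant.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:drift}.

\subsection{Memory Required}

An \emph{$M$-state strategy} has a memory taking $M$ values. After each reading it draws its displacement $C_{t+1}-C_t$ and its next memory value from a law that depends only on the reading and the current memory value. This includes any creature steered by finitely many information states that it updates from its readings. Recording the creature's own position as well only multiplies $M$ by $N$.

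Let $\varepsilon_M$ be $g^*$ minus the supremum of the yields of $M$-state strategies, and put
\[
\beta_M=\min\left\{k^2\,|\omega-j/k| : j\in\Z,\ 1\le k\le M\right\}.
\]

\begin{thm}\label{thm:memory}
Fix $N$, $p$, $q$ and a profile satisfying (S) or (T). There is a constant $B$ such that, for all $M\ge1$,
\[
\varepsilon_M\le Bm^M,\qquad\text{and}\qquad \varepsilon_M\ge\exp(-BM/\beta_M)\ \text{ if }\beta_M>0 .
\]
A finite-state optimal strategy exists if and only if $\omega$ is rational. If $\omega=j/k$ in lowest terms, every such strategy has at least $k$ states.
\end{thm}

The proof is in Appendix~\ref{app:memory}. By Theorem~\ref{thm:drift}, in either setting there is a drift with $\omega=(3-\sqrt5)/2$. This quadratic irrational has $\inf_M\beta_M>0$, so $\varepsilon_M=e^{-\Theta(M)}$. Coming within $\varepsilon$ of the optimum then takes $\Theta(\log(1/\varepsilon))$ memory states, and attaining it takes infinitely many.

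\section{Discussion and Conclusions}

\subsection{Summary \& Conclusions}

For an unbiased source, the search for an optimal strategy reduces to comparing four rational functions of the mobility. Infomax and Max-Likelihood are each globally optimal for some parameters. The Hybrid is superseded by Zigzag, which tolerates some uncertainty but always lands where the source may just have been.

For a drifting source in settings (S) and (T), no finite list of finite-state strategies can play the same role. The ring is finite, the readings are exact, and there are never more than two candidate sites. Even so, the optimal response to a run of identical readings can be aperiodic.

\subsection{Limitations of the Results}

Our results concern exact distance readings, nearest-neighbor motion of the source, and free movement of the creature. They do not cover the molecule-counting Model I of \cite{ACT}. For drifting sources we have not determined the optimum outside (S) and (T).

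The drifts with irrational $\omega$ are obtained by continuity, and we have no closed form for one. In setting (S) they form a set of dimension zero. The loss from finite memory is also exponentially small in the number of states. Theorem~\ref{thm:memory} therefore limits exact finite-state analysis, but it does not suggest strong selection for large memories.

\subsection{Relation to Search Theory and Balanced Words}\label{sec:related}

The identity in Appendix~\ref{app:regret} is the standard verification argument for average-reward control \cite{Puterman}. The use of concave cost functions of beliefs goes back at least to Smallwood and Sondik \cite{SS}. Threshold rules for a target moving between two fixed sites were studied by Pollock \cite{Pollock} and by MacPhee and Jordan \cite{MJ}. Here the two candidate sites move with the creature, and we must also exclude every other site of the ring.

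Balanced itineraries and devil's staircases are known features of increasing maps with a gap \cite{Keener,DS}. Lemmas~\ref{lem:words} and~\ref{lem:stair} are instances of that theory, with proofs included for completeness. The two maps in \eqref{eq:rule} generate the Calkin--Wilf tree \cite{CW}. After a diagonal change of basis, the matrices in \eqref{eq:update} are multiples of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. This pair also yields counterexamples to the finiteness conjecture for the joint spectral radius, first disproved by Bousch and Mairesse \cite{BM}; see Hare \textit{et al.}~\cite{HMST}. From that literature we borrow the idea of forcing aperiodicity through a continuously varying optimal frequency. Our objective is different, and we use none of its theorems.

\subsection{Future Directions}

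Two questions remain close to the present methods.
\begin{itemize}
\item Can the optimum be classified for every nearest-neighbor walk and every nonincreasing profile?
\item How does the optimal yield in Model I approach the value in Theorem~\ref{thm:four} as the injection rate grows?
\end{itemize}

\appendix

\section{Summary of Notation}\label{app:notation}

\begin{tabular}{ll}\hline
$S_t,\ C_t,\ D_t$ & Source position, creature position, and distance read.\\
$X_t,\ F_t$ & Aim $C_{t+1}-S_t$, and conditional law of $S_t$.\\
$p,\ s,\ q,\ m,\ x$ & Step probabilities; $m=p+q$; $x=p=q$ when unbiased.\\
$\lambda_d,\ u_c$ & Food at distance $d$, and expected food for aim $c$.\\
$g^*,\ g,\ v_c$ & Optimal yield, a trial yield, and $v_c=g-u_c$.\\
$\Phi,\ L,\ \kappa,\ G$ & Potential, its two ingredients, and the regret of a move.\\
$y,\ \theta,\ \omega$ & Rescaled odds, threshold, and frequency of minus signs.\\
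$M,\ \varepsilon_M$ & Number of memory states, and the resulting loss.\\ \hline
\end{tabular}

\section{Potentials and Regret}\label{app:regret}

Fix a number $g$ and put $v_c=g-u_c$. Let $\kappa\ge0$. Let $L\ge0$ be a function on $[0,\infty)^2$ that is homogeneous of degree one, nondecreasing in each variable, and zero on the axes. For a nonnegative function $f$ supported on at most two sites, define
\[
\Phi(f)=\begin{cases}
L(a,b)&\text{if $f$ has weights $a,b$ at $e-1,e+1$ for some $e$},\\
\kappa\min(a,b)&\text{if $f$ has weights $a,b$ at $e-2,e+2$ for some $e$},\\
0&\text{otherwise}.
\end{cases}
\]
This is unambiguous because $N\ge12$. Let $f^{c,d}$ be the restriction of $f*P$ to the sites at distance $d$ from $c$. The \emph{regret} of moving to $c$ is
\[
G(f,c)=\sum_if(i)v_{c-i}+\sum_d\Phi(f^{c,d})-\Phi(f).
\]
Both $\Phi$ and $G$ are bounded when $f$ ranges over probability distributions. Write $G_t=G(F_t,C_{t+1})$.

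\begin{lem}\label{lem:regret}
For every strategy,
\begin{equation}\label{eq:account}
Tg-\sum_{t=0}^{T-1}\E u_{X_t}=\sum_{t=0}^{T-1}\E G_t+\E\Phi(F_0)-\E\Phi(F_T).
\end{equation}
In particular, $G\ge0$ implies $g^*\le g$. Moreover, if $L(p,q)=-v_0$, then
\begin{equation}\label{eq:basic}
G(f,c)\ge\sum_{i\ne c}f(i)v_{c-i}-\Phi(f).
\end{equation}
\end{lem}

\begin{proof}
Given the history, $C_{t+1}$ is independent of $(S_t,S_{t+1})$. Condition on the history and on $C_{t+1}=c$, and write $f=F_t$. The reading $d$ has probability equal to the mass of $f^{c,d}$, and $F_{t+1}$ is then the normalization of $f^{c,d}$. By homogeneity, the conditional mean of $\Phi(F_{t+1})$ is $\sum_d\Phi(f^{c,d})$. Thus
\[
\E G_t=g-\E u_{X_t}+\E\Phi(F_{t+1})-\E\Phi(F_t),
\]
and summing gives \eqref{eq:account}.

The weights of $f^{c,1}$ at $c-1$ and $c+1$ are at least $pf(c)$ and $qf(c)$. Hence $\Phi(f^{c,1})\ge f(c)L(p,q)=-f(c)v_0$, which gives \eqref{eq:basic}.
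\end{proof}

\section{The Unbiased Source}\label{app:unbiased}

\subsection{Yields of the Strategies}

Table~\ref{tab:moves} lists the moves used by Infomax, Max-Likelihood, Hybrid and Creep. Each row follows by grouping the sites of $F_t*P$ by their distance from the creature. These transitions also appear in Section 2.3 of \cite{ACT}.

\begin{table}[htbp]
\centering
\begin{tabular}{cc|c|ccc}
State & Move & Expected food & to $\IS^0$ & to $\IS^1$ & to $\IS^2$\\ \hline
$\IS^0$ & $e$ & $u_0$ & $1-2x$ & $2x$ & $0$\\
$\IS^0$ & $e+1$ & $u_1$ & $1$ & $0$ & $0$\\
$\IS^1$ & $e$ & $u_1$ & $x$ & $1-2x$ & $x$\\
$\IS^1$ & $e+2$ & $(u_1+u_3)/2$ & $1$ & $0$ & $0$\\
$\IS^2$ & $e+1$ & $(u_1+u_3)/2$ & $1-x$ & $0$ & $x$\\
$\IS^2$ & $e+2$ & $(u_0+u_4)/2$ & $1-x$ & $x$ & $0$
\end{tabular}
\caption{Expected food and transition probabilities for an unbiased source.}
\label{tab:moves}
\end{table}

Infomax remains in $\IS^0$. The stationary laws on $(\IS^0,\IS^1,\IS^2)$ for Max-Likelihood, Hybrid and Creep are
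\[
\frac{(2-x,\ 2,\ 2x)}{4+x},\qquad\frac{(1,\ 2x,\ 0)}{1+2x},\qquad\frac{(1-x,\ 1-x,\ x)}{2-x}.
\]
These give $\gI$, $\gM$, $\gH$ and $\gC$.

For Zigzag we follow the aim. Suppose $X_t=0$. With probability $x$ the source steps against the direction of the creature's next jump, and then $|X_{t+1}|=2$. Otherwise $X_{t+1}=0$. If $|X_t|=2$, the last jump went away from the source. The source is then found one, two or three sites behind the creature, and the reversed jump gives $X_{t+1}=0$. So $|X_t|$ is a Markov chain on $\{0,2\}$ with stationary law $(1,x)/(1+x)$, which gives $\gZ$. In all five cases the time averages converge.

\subsection{No Strategy Does Better}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $g$ be the largest of the four yields. It remains to find a potential with $G\ge0$. Here $v_{-c}=v_c$. The inequalities $g\ge\gI,\gZ,\gM,\gC$ read
\begin{equation}\label{eq:four}
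\begin{gathered}
v_1\ge0,\qquad v_0+xv_2\ge0,\qquad 2(v_0+v_1)+xv_4\ge0,\\
2(1-x)(v_0+v_1)+x(v_1+v_3)\ge0 .
\end{gathered}
\end{equation}
By \eqref{eq:mono}, $v_c\ge0$ for all $c\neq0$. If $v_0\ge0$ as well, take $\Phi=0$. Otherwise take
\[
\kappa_1=-v_0/x,\qquad L(a,b)=\kappa_1\min(a,b),\qquad\kappa=\max\{0,\,-2(v_0+v_1)/x\}.
\]
Then $L(x,x)=-v_0$, so \eqref{eq:basic} applies. The definitions and \eqref{eq:four} give
\[
\kappa_1\le v_2,\qquad 2x\kappa_1\le2v_1+x\kappa,\qquad\kappa\le2\kappa_1,\qquad\kappa\le v_4,\qquad(1-x)\kappa\le v_1+v_3 .
\]

If $\Phi(f)=0$, then $G(f,c)\ge0$ by \eqref{eq:basic}. In the remaining cases, translate so that $e=0$ and write $\mu=\min(a,b)$.

\emph{Weights at $\pm1$.} If $c\ne0$, one of the two sites is at distance at least $2$ from $c$. Then \eqref{eq:basic} gives $G\ge(v_2-\kappa_1)\mu\ge0$. If $c=0$, reading $1$ leaves weights $(sa,sb)$ at $\pm1$, and reading $2$ leaves $(xa,xb)$ at $\pm2$. Hence
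\[
G\ge(2v_1+s\kappa_1+x\kappa-\kappa_1)\mu=(2v_1+x\kappa-2x\kappa_1)\mu\ge0 .
\]

\emph{Weights at $\pm2$.} If $|c|\ge2$, one of the two sites is at distance at least $4$ from $c$, because $N\ge12$. Then \eqref{eq:basic} gives $G\ge(v_4-\kappa)\mu\ge0$. If $|c|=1$, reading $2$ leaves weights $(xa,xb)$ at $c\pm2$, so
\[
G\ge(v_1+v_3+x\kappa-\kappa)\mu\ge0 .
\]
If $c=0$, reading $2$ leaves $(sa,sb)$ at $\pm2$, so $G\ge(2v_2-2x\kappa)\mu$. This is nonnegative because $2x\kappa\le\kappa\le2\kappa_1\le2v_2$.
\end{proof}

\subsection{Consequences for Information Maximization}

\begin{proof}[Proof of Corollary~\ref{cor:hyp}]
If the strict inequality fails, one of Zigzag, Max-Likelihood and Creep is optimal. Each of these, a positive fraction of the time, knows the source's position and moves there. With probability $2x$ it then enters $\IS^1$, where $H(F_t*P)=H(P)+1-x$ bits. So it is not information optimal.

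Suppose now that the strict inequality holds. It still holds if the number $u_0$ is increased by a small $\eta>0$. The upper bound just proved uses no property of the numbers $u_c$ beyond symmetry and \eqref{eq:mono}. Hence every strategy satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\bigl(\E u_{X_t}+\eta\,\Prob(X_t=0)\bigr)\le u_1 .
\]
For an optimal strategy, $\Prob(X_t=0)$ therefore has time average zero. Since $u_c\le u_2<u_1$ for $|c|\ge2$, so does $\Prob(|X_t|\ne1)$.

An aim of $\pm1$ produces the reading $0$ with probability $x$, and it keeps a known position known. Thus, for $t\ge n$,
\[
\Prob(F_t\text{ is not a point mass})\le(1-x)^n+\sum_{i=t-n}^{t-1}\Prob(|X_i|\ne1).
\]
Averaging over $t$ and then letting $n\to\infty$ shows that the strategy is information optimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Call the two expressions in the maximum $\rho_0$ and $\rho_1$. Every profile is a nonnegative combination of the step profiles $\lambda_d=\mathbf 1_{d\le r}$. Since $g^*$ is sublinear in the profile and $\gI$ is linear, the largest ratio is attained at a step profile. For $r\ge2$ the ratio is $1$. For $r=0$ and $r=1$, Creep can be ignored by \eqref{eq:creep}, and $\gZ/\gI=\rho_r$. Note that $\rho_1>1$.

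It remains to bound $\gM/\gI$ when $\gM>\gZ$. For $r=0$ this requires $x>2/7$, and then $\gM/\gI<7/6<53/45<\rho_1$. For $r=1$ we have $\gM=(4-2x)/(4+x)$ and $\gZ=(1+x^2)/(1+x)$, so it requires $6x+x^2<1$. Then $\gM/\gI\le1/(1-x)<6/5<\rho_0$.

On $1/4<x<1/3$ we have $\rho_1<5/4$ and $\rho_0<8/5$, and $\rho_0\to8/5$ as $x\to1/4$.
\end{proof}

\section{Words Produced by the Threshold Rule}\label{app:words}

Call a word \emph{admissible} if \eqref{eq:rule} can produce it from some $y_0>0$. Factors of admissible words are admissible. The \emph{count} of a word is its number of minus signs.

\begin{lem}\label{lem:words}
For each $\theta>0$ there are integers $i_n$ and a number $\Omega(\theta)$ such that $[i_n,i_n+1]$ contains both $n\Omega(\theta)$ and the count of every admissible word of length $n$. The function $\Omega$ is continuous and nonincreasing, with $\Omega(1)=1/2$ and $\Omega(\theta)\le1/\theta$. If $\Omega(\theta)$ is rational, every infinite admissible word is eventually periodic.
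\end{lem}

\begin{proof}
Record an orbit by the pairs (count so far, current $y$), ordered lexicographically. We claim that a strict inequality between two orbits persists, provided the lower orbit uses a threshold at least as large as the upper one.

If the two orbits take the same letter, this holds because both maps are increasing. It is clear if the lower takes $+$ and the upper takes $-$. If the lower takes $-$ and the upper takes $+$, the lower had at least as large a value of $y$, and hence a strictly smaller count. Afterwards its count is at most the other's, and its $y$ is below $1$ while the other's is above $1$. This proves the claim.

Now use a common threshold. If $y<y'$, then $(0,y)<(0,y')<(1,y)$, so the counts along orbits from $y$ and $y'$ never differ by more than one. Two orbits from the same point agree until they first take different letters, at some pair $(i,y)$. The same conclusion then follows from
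\[
(i,\ y+1)<(i+1,\ y/(1+y))<(i+1,\ y+1).
\]
So the counts at length $n$ lie in some set $\{i_n,i_n+1\}$. Cutting a word of length $nn'$ into blocks of length $n$, or of length $n'$, shows that the intervals $[i_n/n,(i_n+1)/n]$ intersect pairwise. Their unique common point is $\Omega(\theta)$. The claim, applied to two thresholds, shows that $\Omega$ is nonincreasing.

Let $\theta_k\to\theta$. For each $k$ choose a word of length $n$ produced from $y_0=1$ with threshold $\theta_k$. Any word chosen infinitely often is admissible for $\theta$, because the inequalities in \eqref{eq:rule} are weak. So $|\Omega(\theta_k)-\Omega(\theta)|\le2/n$ for large $k$, which proves continuity.

For $\theta=1$ the letters alternate. In general $y<1$ after a minus sign, so the positions of consecutive minus signs differ by more than $\theta$. Thus $\Omega(\theta)\le1/\theta$.

Finally let $\Omega=j/k$. For factors of length $k$, the differences $(\text{count}-j)$ are all nonnegative or all nonpositive. Their sum over any run of adjacent blocks has absolute value at most $1$. So in each residue class of starting positions modulo $k$, at most one difference is nonzero. Eventually every factor of length $k$ has count $j$, which forces $\epsilon_{n+k}=\epsilon_n$.
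\end{proof}

\begin{lem}\label{lem:stair}
Outside a subset of $[1,\infty)$ of Hausdorff dimension zero, $\Omega$ is rational and locally constant on $[1,\infty)$.
\end{lem}

\begin{proof}
Let $1\le\theta\le\Theta$, and take an orbit from $y_0=1$. It stays in $J=[1/2,\Theta+1]$.

Suppose that a tail of the orbit stays at distance more than some $\eta>0$ from $\theta$. This tail obeys the rule for all nearby thresholds, so $\Omega$ is locally constant at $\theta$. Two points of the tail lie within $\eta$ of each other. Both maps are $1$-Lipschitz, so these points generate the same letters forever. The word is eventually periodic, and $\Omega(\theta)$ is rational.

Otherwise a subsequence of the orbit converges to $\theta$. For each $n$, infinitely many of its terms are immediately preceded by one and the same balanced word $V$ of length $n$. Hence $\theta$ lies in the compact interval $J_V$ of endpoints of trajectories that apply the letters of $V$ while staying in $J$. Runs of plus signs are shorter than $\Theta+1$, so $V$ has at least $\lfloor n/(\Theta+2)\rfloor$ minus signs. Each of them contracts lengths in $J$ by a factor of at most $4/9$. So the length of $J_V$ is exponentially small in $n$.

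There are $O(n^3)$ balanced words of length $n$ (\cite{Mignosi}; see also \cite{Lothaire}, Chapter 2). These thresholds are thus covered by polynomially many intervals of exponentially small length, and form a set of dimension zero. Take the union over integers $\Theta$.
\end{proof}

\section{The Drifting Source}\label{app:drift}

Put $\delta=\lambda_0-\lambda_1$, $W=\lambda_0-\lambda_3$ and $\sigma=s(\lambda_0-\lambda_2)-m\delta$, and let
\begin{align*}
w_+&=u_0-u_2=s(\lambda_0-\lambda_2)+p(\lambda_1-\lambda_3),\\
w_-&=u_0-u_{-2}=s(\lambda_0-\lambda_2)+q(\lambda_1-\lambda_3).
\end{align*}
Then
\begin{equation}\label{eq:w}
pW+\sigma\le w_+\le(1-q)W,\qquad qW+\sigma\le w_-\le(1-p)W .
\end{equation}
In setting (S) we have $m\le1/4$ and $\sigma\ge(1-2m)\delta\ge2mW$. In setting (T) we have $W=1$, $\sigma=s$, $w_+=1-q$ and $w_-=1-p$, none of which involves $K$. In both settings $\sigma>0$.

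\subsection{The Best Casting Rule}

Let $\mathcal L$ be the set of concave functions on $[0,\infty)^2$, homogeneous of degree one, with $0\le L(a,b)\le W\min(a,b)$. Such functions are nondecreasing and $W$-Lipschitz in each variable. For $L\in\mathcal L$ define
\begin{gather*}
Q_+(a,b)=aw_++L(qa+pb,\,qb),\qquad Q_-(a,b)=bw_-+L(pa,\,qa+pb),\\
\T L(a,b)=\min\{Q_+(a,b),Q_-(a,b)\}-(a+b)L(p,q).
\end{gather*}
Write $\osc$ for the maximum minus the minimum of a function on the segment $a+b=1$.

\begin{lem}\label{lem:fixed}
The map $\T$ sends $\mathcal L$ to itself and contracts $\osc$ by the factor $m$. Let $L$ be its unique fixed point, and put $\ell=L(p,q)$ and $\Delta=Q_--Q_+$. Then
\begin{equation}\label{eq:ell}
\ell\le pW,\qquad \ell\le\frac{pw_+}{1-q+p}.
\end{equation}
The function $\Delta$ increases in $b$ and decreases in $a$, each at rate at least $\sigma$. It vanishes on a single ray $a/b=\tau$, with $\sigma/W\le\tau<\infty$.
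\end{lem}

\begin{proof}
For any $L\in\mathcal L$ put $\ell=L(p,q)\le pW$. We have $b\ell\le L(qa+pb,qb)\le b\ell+qWa$. By \eqref{eq:w},
\[
0\le a(w_+-\ell)\le Q_+-(a+b)\ell\le a(w_+-\ell+qW)\le Wa .
\]
In the same way $0\le Q_--(a+b)\ell\le Wb$. Concavity and homogeneity are preserved, so $\T L\in\mathcal L$.

The difference $E$ of two members of $\mathcal L$ vanishes at the ends of the segment. Thus $\min E\le0\le\max E$ there, and $\osc$ defines a complete metric on $\mathcal L$. On the segment, the two vectors in \eqref{eq:update} have mass at most $m$. So the corresponding differences of $Q_+$, of $Q_-$, and of their minimum lie in $[m\min E,\,m\max E]$. The last term of $\T L$ is constant on the segment. This proves the contraction.

For the fixed point let $A=\sup L(a,b)/a$. By concavity, $L$ is $A$-Lipschitz in $a$. The estimate above, with $A$ in place of $W$, gives $A\le w_+-\ell+qA$. Together with $\ell\le pA$ this gives the second bound in \eqref{eq:ell}.

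The function $b\mapsto L(qa+pb,qb)$ is concave, vanishes at $0$, and is at most $qWb$. Its slopes are therefore at most $qW$, so $\Delta$ increases in $b$ at rate at least $w_--qW\ge\sigma$. Likewise $\Delta$ decreases in $a$ at rate at least $w_+-pW\ge\sigma$. Since $\Delta(0,0)=0$, we have $\Delta(1,0)<0<\Delta(0,1)$, and the zero ray exists and is unique. Finally, $0=\Delta(\tau,1)\ge w_--\tau w_+-qW\ge\sigma-\tau W$.
\end{proof}

Set $\theta=\tau q/p$. For $y=qa/(pb)$, we have $Q_+\le Q_-$ exactly when $y\le\theta$, and $Q_-\le Q_+$ exactly when $y\ge\theta$.

\subsection{Casting Is Optimal Among All Strategies}

From now on $L$ is the fixed point and $g=u_0-\ell$, so that $L(p,q)=-v_0$.

\begin{lem}\label{lem:kappa}
In either setting there is a $\kappa\ge0$ such that
\[
v_1>0,\qquad v_1+v_3>W,\qquad v_1+v_{-1}+p\kappa>mW,\qquad\kappa\le v_3,\qquad m\kappa\le v_2+v_{-2}.
\]
\end{lem}

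\begin{proof}
In setting (S) take $\kappa=0$. Since $s-q>1-2m\ge1/2$,
\[
u_0-u_1=(s-q)\delta+p(\lambda_1-\lambda_2)>2mW .
\]
Also $u_0=\lambda_0-m\delta$ and $u_3\le\lambda_3+q(\lambda_2-\lambda_3)$, so $u_0-u_3\ge(1-m)W$. As $\ell\le mW/2$, we get $v_{-1}\ge v_1>\frac32mW$ and $v_3\ge(1-\frac32m)W$. With \eqref{eq:mono}, all five inequalities follow.

In setting (T), \eqref{eq:ell} gives $\ell\le p(1-q)/(1-q+p)<p$. Here
\[
v_1=p-\ell>0,\qquad v_{-1}=q-\ell,\qquad v_2+v_{-2}=2-m-2\ell>0,\qquad v_3=1+pK-\ell>2 .
\]
Take $\kappa=\min\{2,(v_2+v_{-2})/m\}$. Only the third inequality needs checking, and it says $p\kappa>2\ell$. This is clear if $\kappa=2$. Otherwise it says $2\ell(m+p)<p(2-m)$. By the bound on $\ell$, it is enough that
\[
2(1-q)(m+p)<(2-m)(1-q+p),
\]
or equivalently $(1-q)(3m-2+2p)<p(2-m)$. This holds because $3m<2$ and $2(1-q)\le2-m$.
\end{proof}

\begin{lem}\label{lem:verify}
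With this $g$, $L$ and $\kappa$, we have $G\ge0$. Moreover, there is a $c_0>0$ such that the following hold for probability distributions $f$.
\begin{enumerate}
\item If $f$ is the point mass at $e$, then $G(f,e)=0$, and $G(f,c)\ge c_0$ for $c\ne e$.
\item If $f$ has weights $a,b$ at $e-1,e+1$, then $G(f,e\pm1)=Q_\pm-\min\{Q_+,Q_-\}$, and $G(f,c)\ge c_0$ for all other $c$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $e=0$ and $\mu=\min(a,b)$. By \eqref{eq:mono}, $v_c\ge v_1>0$ for $c\ne0$. So \eqref{eq:basic} gives $G\ge0$ whenever $\Phi(f)=0$. For a point mass, $G(f,0)=v_0+\ell=0$, and $G(f,c)\ge v_1$ for $c\ne0$.

\emph{Weights at $\pm1$.} For $c=\pm1$, only the reading $1$ is ambiguous, and it leaves the weights \eqref{eq:update}. Hence $G=Q_\pm-(a+b)\ell-L(a,b)$, which is the stated formula because $L=\T L$. For $c=0$,
\[
G=av_1+bv_{-1}+\kappa\min(pa,qb)-mL(a,b)\ge av_1+bv_{-1}+(p\kappa-mW)\mu .
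\]
For $|c|\ge2$, the two sites are at distances at least $1$ and $3$ from $c$, in some order, so
\[
G\ge v_1+(v_3-v_1-W)\mu .
\]
Both lower bounds are affine in $a$ on $[0,1/2]$ and on $[1/2,1]$. By Lemma~\ref{lem:kappa} they are positive at $a=0,1/2,1$, and hence bounded away from zero.

\emph{Weights at $\pm2$.} For $c=0$, reading $2$ leaves $(sa,sb)$ at $\pm2$, so $G\ge(v_2+v_{-2}-m\kappa)\mu\ge0$. For $c\ne0$, one site is at distance at least $3$ from $c$, and \eqref{eq:basic} gives $G\ge(v_3-\kappa)\mu\ge0$.
\end{proof}

\subsection{Dependence on the Drift}

\begin{lem}\label{lem:lip}
With $m$ and the differences among $\lambda_0,\dots,\lambda_3$ fixed, $\log\tau$ is a Lipschitz function of $q\in[m/2,m)$, with constant $4W/(s\sigma)$.
\end{lem}

\begin{proof}
Let $q'=q+\eta$ and $p'=p-\eta$, and mark the corresponding objects by primes. The quantities $s,\sigma,W$ and the set $\mathcal L$ do not change. Work on the segment $a+b=1$.

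If $L$ is held fixed, the changes in $Q_+$ and $Q_-$ have the forms
\[
\eta\bigl[a(\alpha_1-\lambda_1+\lambda_3)+b(\alpha_2-\alpha_1)\bigr],\qquad
\eta\bigl[a(\alpha_4-\alpha_3)+b(\lambda_1-\lambda_3-\alpha_4)\bigr],
\]
where the $\alpha_i\in[0,W]$ are difference quotients of $L$ in one variable. Each change is at most $W|\eta|$ in absolute value. Hence $\osc(\T'L-\T L)\le2W|\eta|$, and the contraction gives $\osc(L'-L)\le2W|\eta|/s$. As in the proof of the contraction, replacing $L$ by $L'$ changes $\Delta$ by at most $m\osc(L'-L)$. Therefore
\[
|\Delta'-\Delta|\le2W|\eta|+m\osc(L'-L)\le2W|\eta|/s .
\]

Exchanging the two parameter values if necessary, write $\tau'=\tau e^{-2z}$ with $z\ge0$. Take $(a,b)$ on the segment with $a/b=\tau$. By Lemma~\ref{lem:fixed},
\[
0=\Delta'(ae^{-z},be^{z})\ge\Delta'(a,b)+\sigma(1-e^{-z})\ge-2W|\eta|/s+\sigma(1-e^{-z}).
\]
So $|\log\tau'-\log\tau|=2z\le4W|\eta|/(s\sigma)+O(\eta^2)$, uniformly in $q$. Subdividing an interval of values of $q$ removes the error term.
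\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
By Lemmas~\ref{lem:regret} and~\ref{lem:verify}, $g^*\le g$. After its initial wait, Casting with a word produced by \eqref{eq:rule} from $y_0=1$ has $G_t=0$ at every step. By \eqref{eq:account} its averages converge to $g$, so it is optimal. This proves part 1, with $\omega=\Omega(\theta)$.

By Lemma~\ref{lem:lip}, $\theta=\tau q/p$ is continuous in $q$. At $p=q$ the fixed point is symmetric, by uniqueness, so $\theta=1$. As $q\to m$ we have $\theta\ge\sigma q/(Wp)\to\infty$. Part 2 now follows from Lemma~\ref{lem:words}.

In setting (S), $s\ge3/4$ and $\sigma\ge2mW$, so the Lipschitz constant of $\log\tau$ is at most $8/(3m)$. The derivative of $\log(q/p)$ is $m/(pq)\ge4/m$. Hence $\log\theta$ increases at rate at least $4/(3m)$. Thus $q\mapsto\theta$ is an increasing map onto $[1,\infty)$ with a Lipschitz inverse. Part 3 follows from Lemmas~\ref{lem:words} and~\ref{lem:stair}.
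\end{proof}

\section{Bounds on Memory}\label{app:memory}

We keep the notation of Appendix~\ref{app:drift}. When $\beta_M>0$, put $h=\lceil2+1/\beta_M\rceil$. Since $\beta_M\le1/2$, we have $h\le3/\beta_M$.

\begin{lem}\label{lem:power}
Let $\beta_M>0$, and let $V$ be a nonempty word of length at most $M$. Then $V^h$ is not admissible.
\end{lem}

\begin{proof}
Suppose that it is. Let $j/k$, in lowest terms, be the frequency of minus signs in $V$. Then $k\le M$, so $j/k\ne\omega$. Choose integers $i$ and $n$ with
\[
(h-2)k<n\le(h-1)k,\qquad ik-jn=\operatorname{sign}(\omega-j/k).
\]
Every factor of length $n$ of the periodic word $VV\cdots$ occurs in $V^h$. Averaged over one period of starting positions, the counts of these factors equal $nj/k$. By Lemma~\ref{lem:words}, $nj/k$ and $n\omega$ both lie in $[i_n,i_n+1]$, so the integer $i$ is not strictly between them. Since $i/n$ and $\omega$ lie on the same side of $j/k$,
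\[
|\omega-j/k|\le|i/n-j/k|=\frac1{nk}<\frac1{(h-2)k^2}\le\frac{\beta_M}{k^2}.
\]
This contradicts the definition of $\beta_M$.
\end{proof}

\begin{lem}\label{lem:violate}
Let $V$ be as in Lemma~\ref{lem:power}, and let $UV^{2h}$ be a word of length at most $n$. Apply its letters to $y_0=1$. Then some letter disobeys \eqref{eq:rule} at a point $y_k$ with $|y_k-\theta|\ge4^{-n}/2$.
\end{lem}

\begin{proof}
The two maps send a reduced fraction $i/j$ to the reduced fractions $(i+j)/j$ and $i/(i+j)$. The sum of numerator and denominator increases, and their maximum at most doubles. So the $y_k$ are distinct, have denominators at most $2^n$, and are at least $4^{-n}$ apart. At most one of them satisfies $|y_k-\theta|<4^{-n}/2$. But each of the two disjoint copies of $V^h$ contains a disobeying letter, by Lemma~\ref{lem:power}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
\emph{Lower bound.} Let $\beta_M>0$, and fix an $M$-state strategy with yield $g^*-\varepsilon$. Its memory and the displacement $S_t-C_t$ form a finite Markov chain, so the time averages below exist. Constants $c_1,c_2>0$ will not depend on $M$ or on the strategy.

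Start the strategy in any memory state and feed it the readings $0,1,1,1,\dots$. Let $d_0,d_1,\dots$ be its moves, and $\nu_0,\nu_1,\dots$ its memory values after these readings. Two of $\nu_0,\dots,\nu_M$ coincide. So there are indices $i<j\le M$, a memory value $\nu$, and a string of moves $d_0\cdots d_j$ such that this string occurs together with $\nu_i=\nu_j=\nu$ with probability at least
\[
\pi=M^{-3}N^{-M-1}.
\]
Put $U=d_1\cdots d_i$ and $V=d_{i+1}\cdots d_j$. By the Markov property, the moves begin with $d_0UV^{2h}$ with probability at least $\pi^{2h}$. This string has length at most $n=1+2hM$.

Call a move in the string \emph{costly} in any of three cases: it is $d_0$ and is nonzero; it is a later move other than $\pm1$; or it disobeys the threshold rule by the margin in Lemma~\ref{lem:violate}. By that lemma the string contains a costly move. Consider the first one.

Suppose that in the actual process $D_t=0$, and that the creature then follows the string up to this move, reading $1$ after each earlier move. In the first two cases the costly move has regret at least $c_0$, by Lemma~\ref{lem:verify}. In the third case its regret is
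\[
|\Delta(a,1-a)|\ge2\sigma\,|a(y_k)-a(\theta)|,\qquad\text{where } a(y)=\frac{py}{py+q}\text{ and }a=a(y_k).
\]
The function $a(y)$ is increasing, with positive derivative at $\theta$. So in every case the regret is at least $c_14^{-n}$.

By \eqref{eq:update}, each of the intermediate readings equals $1$ with conditional probability at least $p$. The argument applies whatever the memory state at time $t$, and all regrets are nonnegative. Hence
\[
\sum_{k=t}^{t+n-1}\E G_k\ge c_1\,\pi^{2h}(p/4)^n\,\Prob(D_t=0).
\]
Average over $t$ and use \eqref{eq:account}. If $\zeta$ is the time average of $\Prob(D_t=0)$, we obtain
\[
n\varepsilon\ge c_1\pi^{2h}(p/4)^n\zeta .
\]

Now $\E u_{X_t}\le u_1+(u_0-u_1)\Prob(X_t=0)$ and $\Prob(D_{t+1}=0)\ge s\,\Prob(X_t=0)$. Since $g^*=u_1+v_1$, either $\varepsilon>v_1/2$ or
\[
\zeta\ge\frac{sv_1}{2(u_0-u_1)}=c_2 .
\]
As $h\le3/\beta_M$, both alternatives give $\varepsilon\ge\exp(-BM/\beta_M)$ for a suitable $B$.

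If $\omega$ is irrational, then $\beta_M>0$ for all $M$. If $\omega=j/k$ in lowest terms, then $\beta_M>0$ for $M<k$. This proves the two statements of necessity.

\emph{Upper bound.} Casting needs one state for the initial wait, one for the counter value $0$, and one for each distinct tail $\epsilon_{n-1}\epsilon_n\cdots$ with $n\ge1$. If $\omega$ is rational, the optimal word is eventually periodic by Lemma~\ref{lem:words}, so finitely many states suffice.

For any $\omega$ and $M\ge3$, keep the first $M-2$ letters of an optimal word and repeat the last of them forever. Casting with this word uses at most $M$ states. After the initial wait, its regret vanishes unless the last $M-1$ readings all equal $1$. Each such reading has conditional probability at most $m$, and regrets are bounded. So \eqref{eq:account} gives $\varepsilon_M\le Bm^M$. Enlarging $B$ covers $M\le2$.
\end{proof}

\end{document}
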